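# A note on how far stationarity can be dropped when testing for Gaussian innovations in AR-ARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider first-order AR-ARCH models whose unknown mean and volatility functions $m$ and $\sigma$ are Lipschitz with a known bound $L>1$. We construct a sequential test for Gaussian innovations that keeps its level in all these models, stationary or not. Suppose that $\sigma$ is bounded away from zero and that the innovation density is non-Gaussian, regular, and has tails no lighter than those of some Gaussian law. Then the test rejects almost surely if the path is recurrent, or if the standardized drift $|m(X_t)-X_t|/\sigma(X_t)$ is $o(\sqrt{\log t})$, or if $m/\sigma$ is bounded. The last case includes explosive ARCH models. The order $\sqrt{\log t}$ is optimal: at this order there are non-Gaussian models against which the power of every test is arbitrarily close to its level or below it. For a family of random walks with Student $t_\nu$ innovations and drift of order $x^\theta$, the critical exponent is $\theta=1/(\nu+1)$.

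## 1 Introduction

Nonparametric AR-ARCH models describe a time series by a conditional mean $m$, a volatility $\sigma$ and an innovation distribution. Neumeyer & Selk (2012) test whether that distribution is Gaussian without specifying $m$ or $\sigma$. They assume stationarity, a polynomial mixing rate and more than five moments. Stationarity and mixing or ergodicity conditions also underlie the residual methods of Müller, Schick & Wefelmeyer (2009), Hušková, Neumeyer, Niebuhr & Selk (2019) and Neumeyer, Omelka & Hudecová (2019). Our aim is to find out how much stability is needed for a consistent test to exist at all.

In parametric models little is needed. For residual processes in unstable and explosive linear autoregressions see Koul & Levental (1989) and Lee & Wei (1999), and for estimation in explosive ARCH models see Jensen & Rahbek (2004). Nonparametric estimation extends to null recurrent series, see Karlsen & Tjøstheim (2001). A transient series, however, visits each bounded interval only finitely often, so kernel smoothing no longer recovers $m$ and $\sigma$.

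Nevertheless, the limit of testability lies well beyond recurrence. We express it through the standardized drift
$$B(x)=\frac{|m(x)-x|}{\sigma(x)},\qquad B_t=B(X_t).$$
Take a nondecreasing sequence $b_t\ge1$. Consider the models with $B_t=O(b_t)$ almost surely, $\inf\sigma>0$, and the Lipschitz and density assumptions (L) and (F) of the appendix. We prove that Gaussianity can be tested consistently in this class if and only if $\liminf b_t^2/\log t=0$. We are not aware of an earlier consistent test, or of a lower bound, for this problem in transient nonparametric models.

The lower bound starts from a feature of the simulations of Neumeyer & Selk (2012): both of their alternatives, skew-normal and Student, are mixtures of Gaussian laws. We hide the mixing variable in $m$ or $\sigma$. Confounding a random nuisance function with noise is a familiar device in regression, see Wang, Brown, Cai & Levine (2008) and Kotekal & Kundu (2023). There it exploits low smoothness and limits rates. Here it works for smooth functions and an infinitely long path.

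The test uses the rare occasions on which the series runs through a prescribed pattern of loops. The idea that repeated visits reveal the law of an environment, even along a transient path, comes from Adelman & Enriquez (2004); see also Diel & Lerasle (2018). Those papers treat discrete walks in iid environments. Here the state space is continuous, the functions are arbitrary, and the local scale is unknown.

Section 2.1 contains the lower bound and section 2.2 the matching test. ARCH models are treated in section 2.3 and Student innovations in section 3. The assumptions are collected in appendix A.

## 2 Main results

We observe $X_0,X_1,\dots$ from the model
$$X_t=m(X_{t-1})+\sigma(X_{t-1})\varepsilon_t. \tag{2.1}$$
The innovations are iid and independent of $X_0$, with mean zero, variance one, distribution function $F$ and density $f$. The null hypothesis is $H_0:f=\varphi$, the standard normal density. Fix $L>1$, and let $\mathcal M_L$ be the set of pairs $(m,\sigma)$ of $L$-Lipschitz functions with $\sigma>0$. We write $\mathcal F_t$ for the sigma-field generated by $X_0,\dots,X_t$.

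A test $\psi_n(X_0,\dots,X_n)\in[0,1]$ has *asymptotic level* $\alpha$ on a class if $\limsup E\psi_n\le\alpha$ for each Gaussian model in the class. It is *consistent* against a model if $E\psi_n\to1$. No uniformity is required.

### 2.1 AR model with drift

Consider
$$X_0=0,\qquad X_t=X_{t-1}+d(X_{t-1})+\varepsilon_t, \tag{2.2}$$
where $d\ge8$ is 1-Lipschitz and nondecreasing on $[0,\infty)$. Suppose that $\varepsilon_t$ has the law of $a(G)+\zeta(G)Z$, where $G,Z$ are independent standard normal variables and $a$ and $\zeta>0$ are functions.

Define knots by $\xi_0=0$ and $\xi_{j+1}=\xi_j+d_j/8$, where $d_j=d(\xi_j)$. Let $\chi:[0,1]\to[0,\pi/2]$ be smooth, equal to $0$ near $0$ and to $\pi/2$ near $1$. With iid standard normal $G_0,G_1,\dots$, put $W(x)=G_0$ for $x\le0$ and
$$W(x)=G_j\cos\chi\Big(\frac{8(x-\xi_j)}{d_j}\Big)+G_{j+1}\sin\chi\Big(\frac{8(x-\xi_j)}{d_j}\Big),\qquad x\in[\xi_j,\xi_{j+1}].$$
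Then $W$ is smooth and every $W(x)$ is standard normal. On $[\xi_j,\xi_{j+1}]$ we have
$$|W|\le R_j,\qquad |W^{(k)}|\le C_kR_jd_j^{-k},\qquad R_j=(G_j^2+G_{j+1}^2)^{1/2}, \tag{2.3}$$
and $P(R_j>r)=e^{-r^2/2}$. Set
$$m_W(x)=x+d(x)+a(W(x)),\qquad \sigma_W(x)=\zeta(W(x)).$$
Let $\mathbb P$ be the law of the infinite path (2.2). Let $\mathbb Q$ be the law of the Gaussian model with functions $(m_W,\sigma_W)$ and $X_0=0$, averaged over $W$.

**Lemma 2.1** *The total variation distance satisfies $\|\mathbb P-\mathbb Q\|\le\sum_{j\ge0}F(-d_j/2)$.*

**Proof.** Let $E_n$ be the set of paths with $x_0=0$ and $x_{t+1}\ge x_t+d(x_t)/2$ for all $t<n$. If $x_t\in[\xi_j,\xi_{j+1})$, then
$$\xi_{j+2}-x_t\le (d_j+d_{j+1})/8<d_j/2\le d(x_t)/2,$$
so $x_{t+1}\ge\xi_{j+2}$. For a fixed path in $E_n$, the variables $W(x_0),\dots,W(x_{n-1})$ therefore involve disjoint sets of the $G_j$ and are independent. The $\mathbb Q$-density of the path factorizes into $\prod_{t<n}f(x_{t+1}-x_t-d(x_t))$, which is its $\mathbb P$-density.

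Hence the laws of the first $n$ observations differ by at most $\mathbb P(E_n^c)$. Until the first violation we have $X_t\ge\xi_t$, so $\mathbb P(E_n^c)\le\sum_tF(-d_t/2)$. Let $n\to\infty$. $\Box$

**Theorem 2.2** *Let $\varepsilon_t$ have the law of $a(G)+\zeta Z$, with $a$ Lipschitz and $\zeta>0$ constant, and let $d(x)=c\sqrt{\log(D+x^2)}$. There is $c_0=c_0(a,\zeta,L)$ such that the following holds for all $c\ge c_0$, all $\eta>0$ and all sufficiently large $D$.*

*Model (2.2) belongs to $\mathcal M_L$, and $\mathbb P$ is within total variation distance $\eta$ of a mixture of Gaussian models in $\mathcal M_L$. These models have $\sigma\equiv\zeta$ and $|m(x)-x|\le Cd(x)$. Every test of asymptotic level $\alpha$ on them satisfies*
$$\limsup_{n\to\infty}E_{\mathbb P}\psi_n\le\alpha+\eta.$$
*If $a$ has bounded derivatives of all orders $k\ge1$, so do all the mean functions involved.*

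**Proof.** As $D\to\infty$, the minimum of $d$ tends to infinity and its Lipschitz constant tends to zero. For large $D$ we thus have $\xi_j\ge j$ and $d_j^2\ge c^2\log(D+j^2)$.

By (2.3) there is $\eta_0=\eta_0(a,L)>0$ such that $a\circ W$ is $(L-1)/2$-Lipschitz on the event $\{R_j\le\eta_0d_j\text{ for all }j\}$. On this event $(m_W,\sigma_W)$ has all the stated properties, again by (2.3).

Condition the law of $W$ on this event. Since $F$ has sub-Gaussian tails, Lemma 2.1 bounds the distance of the resulting mixture from $\mathbb P$ by
$$\sum_j\big(F(-d_j/2)+e^{-\eta_0^2d_j^2/2}\big)\le C\sum_j(D+j^2)^{-c_1c^2},$$
where $c_1=c_1(a,\zeta,L)>0$. If $c_1c^2\ge1$, the bound tends to zero as $D\to\infty$. Finally, by Fatou's lemma $\limsup E\psi_n\le\alpha$ under the mixture. $\Box$

**Remark 2.3** Functions $a(w)=a_0+a_1|w|$ give all standardized skew-normal laws, see Henze (1986). The choice $a(w)=\sin w$, $\zeta^2=1-E\sin^2G$ gives a non-Gaussian density satisfying (F). With this choice, assuming more bounded derivatives does not remove the obstruction. $\blacksquare$

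### 2.2 AR-ARCH model

The test raises two kinds of alarms, each indexed by a stage $k$. The first kind handles recurrent paths.

**Return alarm.** Wait for $k^2$ visits to $[-1/k,1/k]$, and let $Y_1,\dots,Y_{k^2}$ be the observations that follow them. Raise the alarm if the range of the $Y_i$ is at least $k^{-1/4}$ and their empirical distribution function has Kolmogorov distance more than $k^{-1/2}$ from every normal law.

The second kind rests on the fact that third differences of a Gaussian log-density vanish. Take six points $x$, $x'$ and $y_j=y+j\gamma$, $j=0,\dots,3$. Form the loops
$$\Lambda_j=(x,y_j,x),\qquad \Lambda_j'=(x,x',y_j,x),\qquad \Lambda_j''=(x,y_j,x',x)$$
and their concatenations
$$\pi_0=\Lambda_0''\Lambda_1''\Lambda_2''\Lambda_3'',\qquad \pi_1=\Lambda_0\Lambda_2^3(\Lambda_1')^3\Lambda_3',\qquad \pi_2=\Lambda_0'(\Lambda_2')^3\Lambda_1^3\Lambda_3 .$$
The three walks $\pi_0\pi_1\pi_1$, $\pi_0\pi_2\pi_2$ and $\pi_0\pi_1\pi_2$ have 52 steps each. We use two properties.

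- **(P1)** $\pi_1$ and $\pi_2$ leave each of the six points equally often.
- **(P2)** Each of the three walks leaves each of the six points towards at least two different points.

For a kernel $q\ge0$, let $q[\pi]$ be the product of $q$ over the steps of $\pi$. Put
$$Q_q(x,x',y,\gamma)=q[\pi_0\pi_1\pi_1]+q[\pi_0\pi_2\pi_2]-2q[\pi_0\pi_1\pi_2]=q[\pi_0]\,(q[\pi_1]-q[\pi_2])^2\ge0 .$$
With $\ell=\log f$, define
$$J(\mu,s,u,\gamma)=\sum_{j=0}^3(-1)^j\binom3j\Big\{\ell(u+j\gamma)-\ell\Big(\frac{u+j\gamma-\mu}{s}\Big)\Big\}.$$
For the transition density $p$ of (2.1), the return steps and the steps from $x$ to $x'$ cancel in the ratio $p[\pi_1]/p[\pi_2]$. Thus
$$\log\frac{p[\pi_1]}{p[\pi_2]}=J\Big(\frac{m(x')-m(x)}{\sigma(x)},\frac{\sigma(x')}{\sigma(x)},\frac{y-m(x)}{\sigma(x)},\frac{\gamma}{\sigma(x)}\Big). \tag{2.4}$$
So $Q_p$ is nonnegative and vanishes under $H_0$. It is also linear in path densities, so its average along the path can be estimated by counting.

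**Loop alarm.** From now on $n=2^k$, and
$$\lambda=\log n,\qquad h=n^{-1/200},\qquad \rho=h^{1/54}.$$
For $t\ge1$ let $r_t=|X_t-X_{t-1}|$ and $U_t=((X_{t+i}-X_t)/r_t)_{i=1}^{52}$. For $\vartheta\in\mathbb R^3$, let $w_1(\vartheta),w_2(\vartheta),w_3(\vartheta)\in\mathbb R^{52}$ list the positions after each step of the three walks, with $x=0$ and $(x',y,\gamma)=\vartheta$.

Let $\Theta_t$ be the set of $\vartheta\in[-\lambda,\lambda]^3$ for which these six points and the point $-X_t/r_t$ have mutual distances at least $1/\lambda$. With $K_h$ the uniform density on $[-h,h]^{52}$, set
$$g_t=\int_{\Theta_t}\big\{K_h(U_t-w_1)+K_h(U_t-w_2)-2K_h(U_t-w_3)\big\}\,d\vartheta,\qquad S_n=\frac1n\sum_{t=1}^{n-52}g_t .$$
Raise the alarm if $S_n>h^{1/100}$.

Let $\tau$ be the first time at which an alarm of some stage $k\ge k_0$ is raised. The test is $\psi_n=I\{\tau\le n\}$.

In the following four lemmas (L) and (F) hold. Constants, and the meaning of "large $n$", depend only on $f$ and $L$ unless stated otherwise.

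Given $\mathcal F_t$, the vector $U_t$ follows model (2.1), started at $0$, with the $L$-Lipschitz functions
$$m_t(v)=\frac{m(X_t+r_tv)-X_t}{r_t},\qquad \sigma_t(v)=\frac{\sigma(X_t+r_tv)}{r_t}.$$
Let $p_t$ be its transition density. Since $\sigma_t$ may be very small, we truncate with $\omega(s)=\min\{1,(s/\rho-1)_+\}$ and put
$$q_t(v,w)=\omega(\sigma_t(v))p_t(v,w),\qquad \tilde g_t=g_t\prod_{i=0}^{51}\omega\Big(\frac{\sigma(X_{t+i})}{r_t}\Big),\qquad I_t=\int_{\Theta_t}Q_{q_t}(0,\vartheta)\,d\vartheta\ge0 .$$
Define $\tilde S_n$ like $S_n$, with $\tilde g_t$ in place of $g_t$.

**Lemma 2.4** *For large $n$, with probability at least $1-\exp(-n^{1/3})$,*
$$\Big|\tilde S_n-\frac1n\sum_{t=1}^{n-52}E[I_t\mid\mathcal F_{t-1}]\Big|\le C\lambda^3\rho .$$

**Proof.** By (A.1), $q_t$ is bounded by $C/\rho$ and Lipschitz with constant $C/\rho^2$. Hence $u\mapsto\prod_{i=0}^{51}q_t(u_i,u_{i+1})$, where $u_0=0$, is Lipschitz with constant $C\rho^{-53}$. This gives
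$$|E[\tilde g_t\mid\mathcal F_t]-I_t|\le C\lambda^3h\rho^{-53}=C\lambda^3\rho .$$
Further, $|\tilde g_t|\le\lambda^3n^{0.26}$, and $\tilde g_t-E[\tilde g_t\mid\mathcal F_{t-1}]$ is a martingale difference sequence along each residue class modulo 53. By Azuma's inequality, the sum of all these differences exceeds $n\rho$ in absolute value with probability at most $106\exp(-cn^{0.48}\rho^2\lambda^{-6})$. $\Box$

**Lemma 2.5** *For large $n$ the following hold.*

*(i) $S_n=\tilde S_n$ on the event $\{\max_{t\le n}|\varepsilon_t|\le\lambda\}$.*

*(ii) $E[|S_n-\tilde S_n|\,I\{\max_{t\le n}B_t\le\lambda\}]\le C\lambda^{107}\rho$. If $|m|\le\lambda\sigma$ everywhere, the indicator may be omitted.*

**Proof.** Only values $u$ of $U_t$ within sup-distance $h$ of one of the three walks, with $\vartheta\in\Theta_t$, contribute. Fix such a $u$ and $0\le i\le51$.

(i) By (P2) there are indices $j,l$ such that $u_i,u_j,u_l$ are within $h$ of one point and $|u_{j+1}-u_{l+1}|\ge1/\lambda-2h$. The model equation gives
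$$1/\lambda-2h\le2Lh+2\lambda(\sigma_t(u_i)+2Lh).$$
Thus $\sigma_t(u_i)\ge1/(4\lambda^2)\ge2\rho$, and the truncation is inactive.

(ii) Let $z=(u_{i+1}-m_t(u_i))/\sigma_t(u_i)$. If $B(X_t+r_tu_i)\le\lambda$, then $|u_{i+1}-u_i|\le\sigma_t(u_i)(\lambda+|z|)$. If $|m|\le\lambda\sigma$, the same bound holds for $|u_{i+1}+X_t/r_t|$. Both distances are at least $1/(2\lambda)$. In either case, by (A.1),
$$p_t(u_i,u_{i+1})\le2\lambda(\lambda+|z|)f(z)\le C\lambda^2 .$$
If moreover $\sigma_t(u_i)<2\rho$, then $|z|\ge1/(8\lambda\rho)\ge\lambda$, and the bound improves to $C\lambda^2\rho$. So the conditional density of $U_t$ is at most $C\lambda^{104}\rho$ at all relevant points where the truncation acts. Integration over $\vartheta$ gives the claim. $\Box$

The next lemma shows that the loops detect every non-Gaussian $f$.

**Lemma 2.6** *Let $f\ne\varphi$. There are $\beta\in(0,1/2)$, $\kappa\in(0,1/4)$ and $A\ge1$ with the following property. For each point of*
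$$\Gamma=\{(\mu,s):\max(|\mu|,|s-1|)=\beta\}$$
*there are $u\in\mathbb R$ and $\gamma>0$, with $|u|+3\gamma+\kappa\le A$, such that $|J|\ge\kappa$ within sup-distance $\kappa$ of $(\mu,s,u,\gamma)$.*

**Proof.** A continuous function whose third differences all vanish is a polynomial of degree at most two. So if $J(\mu,s,\cdot,\cdot)\equiv0$, then $\ell(u)-\ell((u-\mu)/s)$ is such a polynomial.

Suppose that this happens with $s\ne1$, and let $u_0$ be the fixed point of $u\mapsto(u-\mu)/s$. Then $\ell(u_0+v)-\ell(u_0+v/s)=c_1v+c_2v^2$. The continuous function
$$\ell(u_0+v)-\frac{c_1v}{1-s^{-1}}-\frac{c_2v^2}{1-s^{-2}}$$
is invariant under $v\mapsto v/s$, hence constant. Thus $f=\varphi$, a contradiction.

Suppose next that for every $\beta\in(0,1/2)$ it happens with $s=1$ and $\mu=\beta$ or $\mu=-\beta$. Then the distributional derivative $\ell'''$ is translation invariant, so $\ell$ is a polynomial of degree at most three. Integrability of $e^\ell$ again forces $f=\varphi$.

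Hence for some $\beta$ we have $J(\mu,s,\cdot,\cdot)\not\equiv0$ at every point of $\Gamma$. Continuity of $J$ and compactness of $\Gamma$ yield $\kappa$ and $A$. $\Box$

Given $\delta\in(0,1/2)$ and $H\ge1$, call a point $x$ *good* if

- **(G1)** $B(x)\le H$;
- **(G2)** the set $\mathcal Z(x)=\{u\in[-A,A]:\sigma(m(x)+\sigma(x)u)<\delta\sigma(x)\}$ has Lebesgue measure at most $\kappa/8$;
- **(G3)** $\big((m(x')-m(x))/\sigma(x),\ \sigma(x')/\sigma(x)\big)\in\Gamma$ for some $x'$ with $|x'-x|\le5H\sigma(x)$.

**Lemma 2.7** *Let $f\neq\varphi$. There are $C_1$ and $n_1$, depending only on $f,L,\delta$, such that for $n\ge n_1$ and $1\le H\le\sqrt\lambda$,*
$$E[I_t\mid\mathcal F_{t-1}]\ge e^{-C_1H^2}\quad\text{whenever $X_{t-1}$ is good.}$$

**Proof.** Constants here may also depend on $\delta$. Shift and rescale so that $X_{t-1}=0$ and $\sigma(0)=1$. The original origin becomes a point $o$.

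Take $x_*'$ from (G3) and the corresponding $(u,\gamma_*)$ from Lemma 2.6. By (G2), the values $u_*\in[u-\kappa/2,u+\kappa/2]$ with $u_*+j\gamma_*\in\mathcal Z(0)$ for some $j\le3$ have measure at most $\kappa/2$. Choose any other $u_*$ in this interval, and put $y_*=m(0)+u_*$.

Consider all configurations with
$$x\in[\eta,2\eta],\qquad |x'-x_*'|\le\eta,\qquad |y-y_*|\le\eta,\qquad |\gamma-\gamma_*|\le\eta .$$
For a small $\eta=\eta(f,L,\delta)$, the Lipschitz condition gives $\sigma\ge\delta/2$ at all six points. It also keeps the argument of $J$ in (2.4) inside the ball of Lemma 2.6.

By (G1) and (G3), the six points and the values of $m$ and $\sigma$ there are $O(H)$. By (F), therefore, $p\ge e^{-CH^2}$ between any two of them. Consequently
$$Q_p\ge\kappa^2p[\pi_0]p[\pi_1]p[\pi_2]\ge e^{-CH^2}.$$

Now let $X_t=x\in[\eta,2\eta]$, so that $r_t=x$. For large $n$ the truncation is inactive. Hence $Q_{q_t}(0,\vartheta)=r_t^{52}Q_p\ge e^{-CH^2}$ for $\vartheta=(x'-x,y-x,\gamma)/r_t$. These $\vartheta$ fill a cube with side length between 1 and 2, contained in $[-CH,CH]^3\subset[-\lambda,\lambda]^3$.

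Each separation condition in $\Theta_t$ removes volume $O(1/\lambda)$ from this cube, except the one between $x$ and $o$. That condition excludes a set of values $x$ of length at most $4\eta/\lambda$. Since the conditional density of $X_t$ is at least $e^{-CH^2}$ on $[\eta,2\eta]$, the assertion follows. $\Box$

**Theorem 2.8** *For every $\alpha\in(0,1)$ there is $k_0=k_0(\alpha,L)$ such that $P(\tau<\infty)\le\alpha$ under $H_0$, for all $(m,\sigma)\in\mathcal M_L$ and all initial distributions.*

*Let $f\ne\varphi$ satisfy (F), and let $(m,\sigma)\in\mathcal M_L$ with $\inf\sigma>0$. There is $c_*=c_*(f,L)>0$ such that $\tau<\infty$ almost surely on each of the events*
$$\text{(a) }\ \liminf_{t\to\infty}|X_t|<\infty,\qquad\quad \text{(b) }\ \liminf_{T\to\infty}\frac{\max_{t\le T}B_t^2}{\log T}<c_* .$$

**Proof.** *Return alarms.* The innovations $\varepsilon_1',\varepsilon_2',\dots$ that follow successive visits to $[-1/k,1/k]$ are iid with law $F$. If the visits cease, we complete this sequence by independent copies. We have
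$$\frac{Y_i-m(0)}{\sigma(0)}=a_i+s_i\varepsilon_i',\qquad |a_i|,\ |s_i-1|\le\eta_k=\frac{L}{k\sigma(0)} .$$
For $\eta_k\le1/4$, the indicator $I\{a_i+s_i\varepsilon_i'\le y\}$ lies between the two indicators $I\{\varepsilon_i'\le y\pm2\eta_k(1+|y|)\}$. We apply (A.1) and the Dvoretzky–Kiefer–Wolfowitz inequality. Outside an event of probability $2e^{-k/2}$, the empirical distribution function of the $Y_i$ is within
$$k^{-1/2}/2+C\eta_k \tag{2.5}$$
of $F((\cdot-m(0))/\sigma(0))$.

*Level.* Assume $H_0$, and let $k$ be large, depending only on $L$. If $\sigma(0)\ge k^{-1/3}$, then (2.5) is below $k^{-1/2}$. If $\sigma(0)<k^{-1/3}$ and $\max_{i\le k^2}|\varepsilon_i'|\le\log k$, the range of the $Y_i$ is below $k^{-1/4}$. So the return alarm has probability at most $2e^{-k/2}+2k^2e^{-(\log k)^2/2}$.

By (2.4) and (P1) we have $I_t=0$. By Lemmas 2.4 and 2.5(i), the loop alarm has probability at most $\exp(-n^{1/3})+2ne^{-\lambda^2/2}$. Both bounds are summable in $k$, which gives $k_0$.

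*Power on (a).* From any compact set, the probability of entering $[-1/k,1/k]$ in one step is bounded below. By the conditional Borel–Cantelli lemma, almost surely on (a) all these intervals are visited infinitely often. The continuous non-Gaussian $F$ has positive Kolmogorov distance from the normal family. By (2.5), the return alarm is raised at all large stages.

*Power on (b).* We show that many of the $X_t$ are good. Let $N_n$ count the times $t<n$ at which (G2) fails for $X_t$. Let $N_n'$ count the times $t<n$ with $\sigma(X_{t+1})<\delta\sigma(X_t)$. With $p_0=(\kappa/8)\min_{[-A,A]}f$, the martingale law of large numbers gives
$$N_n'\ge p_0N_n-o(n)\quad\text{a.s.} \tag{2.6}$$
Put $V_t=\log(1+L(A+|\varepsilon_t|))$, and choose $\delta$ with $p_0\log(1/\delta)\ge EV_1+1$. Let $H=\sqrt{2c_*\lambda}$. By (F) we can choose $c_*=c_*(f,L)\le1/2$ so small that, for large $n$,
$$e^{-C_1H^2}\ge h^{1/200},\qquad P(3H\le\varepsilon_1\le4H)\ge n^{-1/4}.$$
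On (b), the event $\Omega_n=\{\max_{t\le n}B_t\le H\}$ occurs for infinitely many $n=2^k$. On $\Omega_n$, condition (G1) holds at all $t\le n$.

Consider (G2). If it fails at $X_t$, then $\mathcal Z(X_t)$ is nonempty. Comparing $X_{t+1}$ with a point $m(X_t)+\sigma(X_t)u$, $u\in\mathcal Z(X_t)$, gives $\log(\sigma(X_{t+1})/\sigma(X_t))\le V_{t+1}$. At the other times, comparing $X_{t+1}$ with $X_t$ gives the bound $V_{t+1}+\log(1+LH)$. Both bounds are nonnegative, so on $\Omega_n$
$$\log\frac{\inf\sigma}{\sigma(X_0)}\le\sum_{t=1}^nV_t+(n-N_n)\log(1+LH)-N_n'\log(1/\delta).$$
By (2.6) and the choice of $\delta$,
$$(n-N_n)\big(\log(1+LH)+p_0\log(1/\delta)\big)\ge n-o(n).$$
Thus (G2) holds at least $2n/\lambda$ times, for large $n$.

Consider (G3). Suppose that it fails at $x=X_t$ while (G1) holds. By continuity, $|m-m(x)|<\sigma(x)/2$ and $\sigma<3\sigma(x)/2$ within distance $5H\sigma(x)$ of $x$. An innovation $\varepsilon_{t+1}\in[3H,4H]$ would then give
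$$B_{t+1}\ge\frac{3H-1/2}{3/2}>H,$$
which is impossible on $\Omega_n$. So the probability that $\Omega_n$ occurs with more than $\sqrt n$ failures of (G3) before time $n$ is at most $(1-n^{-1/4})^{\sqrt n}$. This is summable.

Therefore, almost surely, for all large $n=2^k$ for which $\Omega_n$ occurs, at least $n/\lambda$ of the points $X_0,\dots,X_{n-53}$ are good. For those $n$ we also have $|S_n-\tilde S_n|\le h^{1/100}$ eventually. This follows from Lemma 2.5(ii) and Markov's inequality, because $\lambda^{107}\rho h^{-1/100}$ is summable along $n=2^k$. Lemmas 2.4 and 2.7 now give
$$S_n\ge h^{1/200}/\lambda-C\lambda^3\rho-h^{1/100}>h^{1/100}.$$
So the loop alarm is raised infinitely often. $\Box$

**Corollary 2.9** *Let $b_t\ge1$ be nondecreasing and $\alpha\in(0,1)$. Consider the class of models (2.1) that satisfy (L), (F), $\inf\sigma>0$ and $B_t=O(b_t)$ almost surely. A test of asymptotic level $\alpha$ on this class that is consistent against all its non-Gaussian members exists if and only if*
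$$\liminf_{t\to\infty}\frac{b_t^2}{\log t}=0 .$$

**Proof.** If the limit inferior is zero, event (b) of Theorem 2.8 has probability one.

Otherwise apply Theorem 2.2 with $a=\sin$, as in Remark 2.3, and $\eta<1-\alpha$. In the alternative and in each of the Gaussian models, $X_t^*=\max_{s\le t}|X_s|$ satisfies $X_t^*\le Ct\,d(X_t^*)+O(t)$ almost surely. Hence $X_t^*=O(t^2)$ and $B_t=O(\sqrt{\log t})=O(b_t)$. All these models belong to the class, and the limiting power is at most $\alpha+\eta<1$. $\Box$

**Remark 2.10** Case (b) covers every random walk with bounded Lipschitz drift $m(x)-x$ and volatility bounded away from zero, even if it escapes at linear speed. The bound $L$ enters the test only through $k_0$.

We have determined the order of the critical drift but not its constant, since $c_*$ and $c_0$ do not match. The test serves to locate the limit of testability. It is not designed for moderate samples, and we claim no power against local alternatives. $\blacksquare$

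### 2.3 ARCH model

In the ARCH model, where $m\equiv0$, no condition on the path is needed. The same is true whenever the mean is dominated by the volatility.

**Theorem 2.11** *Let $f\ne\varphi$ satisfy (F). Let $(m,\sigma)\in\mathcal M_L$ with $\inf\sigma>0$ and $|m|\le K\sigma$ for some $K<\infty$. Then the stopping time of Theorem 2.8 is finite almost surely.*

**Proof.** By Theorem 2.8(a) we may work on the event $|X_t|\to\infty$. We have
$$\log\frac{\sigma(X_{t+1})}{\sigma(X_t)}\le V_{t+1}':=\log\Big(\frac{\sigma(0)}{\inf\sigma}+L(K+|\varepsilon_{t+1}|)\Big),$$
and $V_{t+1}'\ge0$. Summation gives $N_n'\log(1/\delta)\le nEV_1'+o(n)$. For small $\delta$, this and (2.6) show that $N_n$ and $N_n'$ are eventually at most $n/5$. Also, $|\varepsilon_t|>3$ for at most $n/9+o(n)$ times $t\le n$.

At each of the remaining times, (G2) holds and
$$|X_t|\le(K+3)\sigma(X_{t-1})\le(K+3)\sigma(X_t)/\delta .$$
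So (G1) holds with the constant $H=K+(K+3)/\delta$. The origin is within $H\sigma(X_t)$ of $X_t$, and $\sigma(X_t)\ge|X_t|/H>2\sigma(0)$ for large $t$. The intermediate value theorem gives (G3).

Thus at least $n/3$ of the points $X_0,\dots,X_{n-53}$ are good, for large $n$. Lemmas 2.4, 2.5(ii) and 2.7 give $\liminf_kS_{2^k}\ge e^{-C_1H^2}/3>0$. $\Box$

This covers multiplicative models $m=c\sigma$. It also covers $X_t=\phi X_{t-1}+(a_0+a_1X_{t-1}^2)^{1/2}\varepsilon_t$ for all $a_0>0$, $0<a_1\le L^2$ and $|\phi|\le L$, whether stationary or explosive. The test does not use the parametric form.

## 3 Further example: Student innovations

Heavy tails make backward steps more frequent, and the critical drift becomes polynomial.

**Theorem 3.1** *Consider the recursion (2.2) with standardized $t_\nu$ innovations, $\nu>2$, and $d(x)=(D+x^2)^{\theta/2}$, where $0<\theta<1$ and $D\ge1$. Let $\alpha\in(0,1)$.*

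*(i) Let $\theta>1/(\nu+1)$ and $\eta>0$. For all sufficiently large $D$, every test of asymptotic level $\alpha$ on $\mathcal M_L$ has limiting power at most $\alpha+\eta$ against this model. This remains true if $m$ is known.*

*(ii) Let $\theta\le1/(\nu+1)$. For every $D$ there is a stopping time, depending on $\nu,d,L,\alpha$, that is finite almost surely in this model and is finite with probability at most $\alpha$ in every Gaussian model of $\mathcal M_L$.*

**Proof.** (i) For large $D$ we may use section 2.1 with $a=0$. Let $\zeta$ be the increasing function for which $\zeta(G)$ has the law of $((\nu-2)/\chi^2_\nu)^{1/2}$. This law has density $g(z)=cz^{-\nu-1}e^{-(\nu-2)/(2z^2)}$, and $\zeta'=\varphi/g(\zeta)$.

Let $\Phi$ be the standard normal distribution function. For $w\ge0$ we have $1-\Phi(w)\asymp\zeta(w)^{-\nu}$, so $\zeta'(w)\asymp\varphi(w)(1-\Phi(w))^{-1-1/\nu}$. As $w\to-\infty$ we have $\Phi(w)\le\zeta(w)g(\zeta(w))$, since $g$ increases near zero. Mills' ratio therefore gives
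$$\zeta'(w)\le C(1+w^2)e^{w^2/(2\nu)},\qquad w\in\mathbb R .$$
By (2.3), on $[\xi_j,\xi_{j+1}]$,
$$|\sigma_W'|\le C(1+R_j)^3e^{R_j^2/(2\nu)}/d_j .$$
The numerator has finite moments of every order $r<\nu$. By Markov's inequality and Lemma 2.1, both the probability that $\sigma_W$ is not $L$-Lipschitz and the distance $\|\mathbb P-\mathbb Q\|$ are at most $C\sum_jd_j^{-r}$.

From $\xi_{j+1}\ge\xi_j+\max(1,\xi_j^\theta/8)$ we get $d_j\ge\max(D^{\theta/2},cj^{\theta/(1-\theta)})$, with $c>0$ independent of $D$. Choose $r<\nu$ with $r\theta/(1-\theta)>1$. Then the sum tends to zero as $D\to\infty$, and we conclude as in Theorem 2.2. All models involved have $m(x)=x+d(x)$.

(ii) Put $K=L+2$. Let $0<\eta\le1/(2K+2)$ and $\varpi=\exp(-1/(8K^2\eta^2))$. Write $x=X_t$, $d=d(x)$, $\Delta=X_{t+1}-X_t$ and $\Delta'=X_{t+2}-X_{t+1}$. Define
$$T_t=I\{|\Delta|\le\eta d\}\big(2I\{|\Delta'-d|\le\eta d\}-1\big)-\varpi I\{\Delta\le(1-\eta)d\}.$$

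We claim that $E[T_t\mid\mathcal F_t]\le0$ in every Gaussian model of $\mathcal M_L$. This is clear if $P(|\Delta'-d|\le\eta d\mid X_{t+1}=x')\le1/2$ for all $x'$ with $|x'-x|\le\eta d$. Otherwise some such $x'$ has $|m(x')-x'-d|\le\eta d$ and $\sigma(x')\le2\eta d$. The Lipschitz condition then gives
$$m(x)-x\ge(1-K\eta)d,\qquad \sigma(x)\le K\eta d .$$
Since $\Phi(-s-v)\le e^{-v^2/2}\Phi(-s)$ for $s,v\ge0$,
$$P(\Delta\le\eta d\mid\mathcal F_t)\le\varpi P(\Delta\le(1-K\eta)d\mid\mathcal F_t)\le\varpi P(\Delta\le(1-\eta)d\mid\mathcal F_t).$$
This proves the claim.

For $0<\gamma\le1/4$, the product $\mathcal E_j=\prod_{i<j}(1+\gamma T_{2i})$ is thus a nonnegative supermartingale under $H_0$. Stop when it reaches $1/\alpha$. By the maximal inequality, this happens with probability at most $\alpha$.

In the Student model, $X_t\ge t+\sum_{s\le t}\varepsilon_s\to\infty$. Moreover $X_t^*\le t\,d(X_t^*)+o(t)$, so $d(X_t)=O(t^{\theta/(1-\theta)})$. As $\nu\theta/(1-\theta)\le1$,
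$$\sum_id(X_{2i})^{-\nu}=\infty\quad\text{a.s.} \tag{3.1}$$
With positive constants depending only on $\nu$,
$$P(|\Delta|\le\eta d\mid\mathcal F_t)\ge c_1\eta d^{-\nu},\qquad P(\Delta\le(1-\eta)d\mid\mathcal F_t)\le c_2(\eta d)^{-\nu}.$$
As $x\to\infty$, we have $d(x')=d+o(d)$ uniformly in $|x'-x|\le\eta d$. So the probability of $|\Delta'-d|\le\eta d$ from such $x'$ tends to one.

Choose $\eta$ so small that $\varpi c_2\eta^{-\nu}\le c_1\eta/4$. For large $x$, then, $E[T_t\mid\mathcal F_t]\ge c_1\eta d^{-\nu}/4$ and $E[T_t^2\mid\mathcal F_t]\le Cd^{-\nu}$. Now use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. For small $\gamma$, the variable $\log(1+\gamma T_t)$ has conditional mean at least $cd^{-\nu}$ and conditional variance at most $Cd^{-\nu}$. By (3.1) and the martingale law of large numbers, $\log\mathcal E_j\to\infty$ almost surely. $\Box$

## A Technical assumptions

**(L)** The functions $m:\mathbb R\to\mathbb R$ and $\sigma:\mathbb R\to(0,\infty)$ are Lipschitz with constant $L$, that is, $(m,\sigma)\in\mathcal M_L$. The number $L>1$ is fixed and known.

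**(F)** The density $f$ has mean zero and variance one. It is continuously differentiable with $\sup_uu^2|f'(u)|<\infty$. For some $C<\infty$ it satisfies $f(u)\ge\exp(-C(1+u^2))$ for all $u$.

**Remark A.1** Assumption (F) implies
$$\sup_u\,(1+u^2)\big(f(u)+|f'(u)|\big)<\infty . \tag{A.1}$$
Indeed, for $u\ge1$ we have $|f'|\le C/u^2$ on $[u,\infty)$. Hence $u^{-2}\ge P(\varepsilon_1\ge u)\ge u^2f(u)^2/(2C)$. Negative $u$ are treated alike.

The derivative condition in (F) is the one in assumption (F') of Neumeyer & Selk (2012). Their higher moments are not needed here, while the lower bound on $f$ is additional. It ensures that loops occur. Normal, skew-normal, logistic and Student laws with $\nu>2$ satisfy (F) after standardization. Assumption (L) requires fewer derivatives than their assumption (M), but unlike (M) it does not allow the first derivative to grow. $\blacksquare$

## References

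Adelman, O. & Enriquez, N. (2004). *Random walks in random environment: what a single trajectory tells.* Israel J. Math. 142, 205–220.

Diel, R. & Lerasle, M. (2018). *Non parametric estimation for random walks in random environment.* Stochastic Process. Appl. 128, 132–155.

Henze, N. (1986). *A probabilistic representation of the 'skew-normal' distribution.* Scand. J. Statist. 13, 271–275.

Hušková, M., Neumeyer, N., Niebuhr, T. & Selk, L. (2019). *Specification testing in nonparametric AR-ARCH models.* Scand. J. Statist. 46, 26–58.

Jensen, S. T. & Rahbek, A. (2004). *Asymptotic normality of the QMLE estimator of ARCH in the nonstationary case.* Econometrica 72, 641–646.

Karlsen, H. A. & Tjøstheim, D. (2001). *Nonparametric estimation in null recurrent time series.* Ann. Statist. 29, 372–416.

Kotekal, S. & Kundu, S. (2023). *Optimal heteroskedasticity testing in nonparametric regression.* arXiv:2310.12424.

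Koul, H. L. & Levental, S. (1989). *Weak convergence of the residual empirical process in explosive autoregression.* Ann. Statist. 17, 1784–1794.

Lee, S. & Wei, C.-Z. (1999). *On residual empirical processes of stochastic regression models with applications to time series.* Ann. Statist. 27, 237–261.

Müller, U. U., Schick, A. & Wefelmeyer, W. (2009). *Estimating the innovation distribution in nonparametric autoregression.* Probab. Theory Relat. Fields 144, 53–77.

Neumeyer, N., Omelka, M. & Hudecová, Š. (2019). *A copula approach for dependence modeling in multivariate nonparametric time series.* J. Multivariate Anal. 171, 139–162.

Neumeyer, N. & Selk, L. (2012). *A note on nonparametric testing for Gaussian innovations in AR-ARCH models.* arXiv:1211.1204.

Wang, L., Brown, L. D., Cai, T. T. & Levine, M. (2008). *Effect of mean on variance function estimation in nonparametric regression.* Ann. Statist. 36, 646–664.
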